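# Quantization Is Its Own Adversary: Which Adaptive Optimization Methods Generalize to Binary Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary Neural Networks (BNNs) are trained by passing straight-through gradients to an adaptive optimizer, but it is not known which optimizers are safe for this purpose. The standard counterexamples to Adam take their harmful gradients from an adversary or from sampling noise. We show that binarization generates such gradients by itself.

For full-batch least squares with a full-rank design and an exact binary solution, we prove a dichotomy covering every regular optimizer with exponentially fading memory. Either its accumulated updates stay within a bounded distance of those of gradient descent, and it solves every such problem, or it fails on an open set of them under every slowly decaying or constant learning rate. Adam, RMSProp, ADOPT, Muon and gradient clipping all fail.

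Conversely, every diagonal preconditioner whose relative changes vanish succeeds, whether or not it is monotone. This gives AMSGrad and BAMSProd a guarantee for their binary weights with no error floor. It also yields a one-line repair of Adam that is valid for all decay factors.

## 1. Introduction

Binary networks store each weight in one bit, which makes inference cheap and training difficult. The usual method keeps a real latent weight behind each bit and evaluates the gradient at the signs of the latent weights. The Straight-Through Estimator (STE) then hands this gradient to an ordinary optimizer [3, 6], most often Adam [1, 15].

Liu et al. [17] asked whether one optimizer can serve both full-precision and quantized models with a guarantee. They proposed that exponential moving averages accumulate quantization errors, and that the difficulty extends to other methods that rely on the recent past. Their counterexamples, however, use a changing or random loss, and Adam already fails on such losses in full precision [22]. It remained open whether quantization alone causes failure, and for which optimizers.

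In this paper we remove every other source of difficulty. The loss is fixed and strictly convex, gradients are exact, and one binary vector fits the data perfectly. Our contributions are as follows:

- We give a problem with two weights on which full-batch Adam fails under every nonincreasing schedule (Theorem 1).
- We classify the regular short-memory optimizers that work on binary least squares (Theorem 2). The main step builds, out of oscillating binary weights, a stable clock that replays any prescribed gradient cycle. Theorem 3 shows that Adam also fails without its stabilizer $\epsilon$.
- We prove convergence for every slowly varying diagonal step size, with momentum and latent clipping (Theorem 4). Thus each problem is solved by a long enough memory, although no fixed memory solves them all.
- We repair Adam by moving its adaptivity from the step to the range of the latent weights (Algorithm 1).

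## 2. Background

Reddi et al. [22] showed that Adam can have linear regret, and proposed AMSGrad. Heilman and Mohanty [10] extended the online counterexample to all decay factors and to several variants, including Muon. These are the closest negative results. They treat named algorithms and supply the gradient sequence from outside.

On the positive side, Adam behaves well on a fixed finite sum when $\beta_2$ is large [25], and ADOPT converges for any $\beta_2$ under independent noise [23]. For smooth losses and small steps, fading memory is only a small correction to a memoryless method [5]. That reasoning is unavailable for binary weights, because one flip changes the gradient by a fixed amount however small the step is.

The theory of the STE mostly concerns plain gradient steps. Li et al. [16] proved convergence of averaged latent weights on quadratics, and [2, 7] related the method to dual averaging. Recurrence and recovery of planted weights for Gaussian inputs appear in [13, 19], and Eamaz [8] analyzes the deployed weights under SGD. The regret bounds for adaptive methods in [12, 17] contain an additive quantization term. Nagel et al. [21] described the oscillations that we use as building blocks. Helwegen et al. [11] observed that a fixed per-weight learning rate only rescales the initialization.

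## 3. The Convergence Analysis

**Notation.** We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. Products, quotients and roots of vectors are coordinatewise. We set $\operatorname{sign}(0)=1$, and $\operatorname{clip}_b$ projects coordinate $i$ onto $[-b_i,b_i]$.

**Preliminaries.** Straight-through training is the iteration

$$w_t=\operatorname{sign}(\theta_t),\qquad g_t=\nabla f(w_t),\qquad \theta_{t+1}=\theta_t-\eta_tu_t .$$

A schedule is *admissible* if it is positive and nonincreasing, $\sum_t\eta_t=\infty$, and $\eta_{t+1}/\eta_t\to1$. Constant rates and $\eta/\sqrt t$ are admissible. Adam uses

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\quad u_t=\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}+\epsilon},$$

with $m_0=v_0=0$.

**Problem Setup.** A *planted problem* is

$$f(w)=\tfrac12(w-w^*)^\top H(w-w^*),\qquad H\succ0,\quad w^*\in\{\pm1\}^d .$$

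This is noiseless linear regression with a full-rank design. A weight is *wrong* when it differs from its value in $w^*$. The regret of the binary weights is $R_T=\sum_{t\le T}f(w_t)$.

The weights are divided into blocks of a fixed size $k$. In each block $u_t=U_t(g_1,\dots,g_t)$, where the continuous maps $U_t$ see the gradients of that block. Coordinatewise methods have $k=1$, and for matrix methods a block is a matrix. We call $U$ a *regular short-memory optimizer* if it has two properties.

**(A1) Fading memory.** For each $G$ there are $C$ and $\rho<1$ with the following property. If two histories bounded by $G$, possibly of different lengths, end with the same $j\ge0$ gradients, then their last updates differ by at most $C\rho^j$.

**(A2) Linear response to small gradients.** There are exponentially decaying reals $\kappa_0,\kappa_1,\dots$ with $c=\sum_j\kappa_j>0$ such that, for every $\zeta>0$ and every sufficiently small $\lambda$,

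$$\Big|u_t-\sum_{j<t}\kappa_jg_{t-j}\Big|\le\zeta\lambda$$

for all large $t$ and all histories bounded by $\lambda$.

Adam with $\epsilon>0$ qualifies, with $\kappa_j=(1-\beta_1)\beta_1^j/\epsilon$. So do momentum descent, RMSProp, ADOPT and blockwise gradient clipping. Muon [14] qualifies with its stabilized normalization and a fixed number of Newton–Schulz steps.

**Main Problem.** We ask which optimizers give $R_T/T\to0$ on every planted problem. Two weights already exclude Adam. All proofs are in the appendix.

**Theorem 1.** *For all $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$, there are a planted problem with $d=2$, $w^*=(-1,-1)$, and a constant $C$ with the following property. Under any positive nonincreasing schedule, if $\theta_{1,1}\ge0$ and $\theta_{1,2}>C\eta_1$, then Adam keeps the second weight wrong at every step.*

In this example the error of the second weight makes the first weight oscillate. Adam damps the rare large gradients of the first weight, which therefore flips too often. The excess flips push the second weight further to the wrong side, so the error sustains itself.

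One might hope to avoid this with a better normalization. Our main result shows that none exists in this class.

**Theorem 2.** *For every regular short-memory optimizer, exactly one of the following holds.*

*(i) For each $G$, the sums $\sum_{t\le T}(u_t-cg_t)$ are bounded uniformly over all $T$ and all histories bounded by $G$. In this case $R_T/T\to0$ for every planted problem, admissible schedule and initial point.*

*(ii) For every $\alpha>0$ there are $d$, $w^*$ and a nonempty open set of matrices $H\succ0$ with the following property. For each such $H$ and each admissible schedule, there is a nonempty open set of initial points from which at least a fraction $1-\alpha$ of the blocks contain a weight that is wrong at every step.*

*The failure in (ii) persists when the latent weights are clipped to $[-1,1]$, provided the schedule is multiplied by a small enough constant.*

For a coordinatewise optimizer, (ii) says that all but a fraction $\alpha$ of the weights are permanently wrong. Case (i) contains heavy-ball and Nesterov momentum. It forces the steady response to a constant gradient $g$ to be exactly $cg$. Hence every regular short-memory optimizer with a bounded steady response is in case (ii). This includes Adam, RMSProp, ADOPT, Muon and clipped descent.

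The proof first finds a gradient cycle that sums to zero in some coordinate but still moves the optimizer in that coordinate. It then builds a loss that generates this cycle using three groups of weights. A *pacemaker* flips at nearly regular intervals. A chain of *followers* counts down to each flip. The countdown plays the cycle to many *trapped* weights and holds them on the wrong side. The errors of the trapped weights in turn drive the pacemaker.

The clock runs on small gradients, which for Adam means gradients below $\epsilon$. A different clock shows that $\epsilon$ is not the cause of failure.

**Theorem 3.** *Let $\epsilon=0$, $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\alpha>0$. There is a planted problem on which, for every constant learning rate and a nonempty open set of initial points, Adam keeps at least a fraction $1-\alpha$ of the weights wrong at every step.*

## 4. A New Strategy for Optimizing the BNNs

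The failures above need a preconditioner that reacts while the weights oscillate. We now show that slow changes are harmless. The analyses in [17, 22] focus on the sign of the change in the inverse step size. Our result needs no sign condition, and it does not require a binary solution.

**Theorem 4.** *Let $f$ be a quadratic with Hessian $H\succ0$, let $x^*$ minimize $f$ over $[-1,1]^d$, and let $\Psi,\alpha>0$. There is $\delta=\delta(f,\Psi,\alpha)>0$ such that the following holds. Consider any trajectory*

$$w_t=\operatorname{sign}(\theta_t),\qquad \theta_{t+1}=\operatorname{clip}_{b_t}(\theta_t-a_tu_t),$$

*with $a_t\in(0,\infty)^d$ and $b_t\in(0,\infty]^d$, that satisfies:*

1. *$\big|\sum_{t\le T}(u_t-\nabla f(w_t))\big|\le\Psi$ for all $T$;*
2. *$\sum_ta_{t,i}=\infty$ for every $i$;*
3. *$|a_{t+1,i}/a_{t,i}-1|\le\delta$ and $b_{t,i}\ge a_{t,i}/\delta$ for every $i$ and all large $t$.*

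*Then*

$$\limsup_{T\to\infty}\Big|\frac1T\sum_{t\le T}w_t-x^*\Big|\le\alpha .$$

*If $x^*$ is binary, the steps with $w_t\ne x^*$ have upper density at most $d\alpha/2$.*

The vectors $a_t$ and $b_t$ may depend on the trajectory in any way. In particular, the range $b_t$ may change arbitrarily fast as long as it is wide. Liu et al. [17] advocated an adaptive range constraint on the second moment. Theorem 4 suggests placing the constraint on the latent weights instead.

**Algorithm 1: Training BNNs with range-adaptive Adam**

> **Input:** $\theta_1$, rates $\eta_t\to0$, factors $\beta_1,\beta_2\in[0,1)$, $\epsilon>0$
> **Initialization:** $m_0=v_0=0$
> **for** $t=1,2,\dots$ **do**
>   $g_t=\nabla f(\operatorname{sign}\theta_t)$
>   $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$
>   $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$
>   $b_t=(\sqrt{v_t}+\epsilon)/\eta_t$
>   $\theta_{t+1}=\operatorname{clip}_{b_t}(\theta_t-m_t)$

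In the variable $\theta_t/b_{t-1}$, this is Adam without bias correction and with latent clipping to $[-1,1]$. The one addition is that the latent weights are multiplied by $b_{t-1}/b_t$ before each step. By the invariance in [11], a frozen preconditioner affects a binary model only through the initial scale and the range. Algorithm 1 keeps the adaptive range and discards the varying step. It escapes Theorem 2 because its update also depends on the latent weight.

**Corollary 4.** *Let $f$ be a strictly convex quadratic. Fix $\beta_1<1$, $\epsilon>0$ and an admissible schedule with $\eta_t\to0$. The latent weights may be clipped to a fixed box $[-b,b]^d$.*

*(a) The average of $w_t$ converges to $x^*$, and $R_T/T\to0$ on every planted problem, for:*

- *AMSGrad;*
- *AdaBound [20] and BAMSProd, when their two bounds tend to a common positive finite limit;*
- *Adam with decay factors $\beta_{2,t}\to1$;*
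- *Algorithm 1, with its own clipping, for every $\beta_2$.*

*(b) For each $\alpha>0$, Adam satisfies the conclusion of Theorem 4 for all $\beta_2$ close enough to $1$. If $\beta_1=0$ and $f$ is planted, then for all such $\beta_2$ sufficiently near $1$ it reaches $w^*$ in finite time and stays there.*

Part (b) shows that the problem in Theorem 1 has to depend on the hyperparameters. It is a binary counterpart of the result of Zhang et al. [25].

## 5. Qualitative Analysis

First, the usual remedies for gradient noise do not address this failure. The examples already use the full batch. Theorem 2 covers smaller learning rates, fixed clipping thresholds, and the delayed second moment of ADOPT.

Second, the failure is not confined to special data or to one bit. The set of bad Hessians is open. A direct sum of many copies fails with probability near one under Gaussian initialization. The construction uses two adjacent levels for the clock and an outermost level for each trapped weight. It therefore applies to any finite uniform grid with nearest rounding, once the schedule is scaled down.

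Third, these are worst-case results for linear models, and we report no experiments. The counterexamples are ill-conditioned, and we do not claim that typical networks behave like them. Theorem 4 is asymptotic, and its $\delta$ may be very small. Theorem 2 does not cover discontinuous rules such as Lion, weight decay, or normalization over the entire model.

## 6. Conclusion

Oscillating binary weights can generate the gradient sequences that defeat adaptive methods. As a result, a regular short-memory optimizer solves all planted problems exactly when it is gradient descent up to a bounded accumulated error. Adaptivity remains possible in two forms: a preconditioner that changes slowly, or a range constraint on the latent weights.

## Appendix A. Proof of Theorem 1

Multiplying the loss by $\epsilon$ reduces the claim to $\epsilon=1$. Put

$$r=\tfrac12\sqrt{1-\beta_2},\qquad \chi=\frac{(1-\beta_1)r}{1+r}.$$

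For a small $h\in(0,\frac12)$, let $e=(w-w^*)/2$ and

$$f=(e_1-he_2)^2+\tfrac14\chi h^2e_2^2 .$$

Freeze $e_2=1$ in the forward pass. It suffices to show that $\theta_{t,2}$ then stays positive. With $s_t=e_{t,1}\in\{0,1\}$,

$$g_{t,1}=s_t-h,\qquad g_{t,2}=-hs_t+(1+\chi/4)h^2 .$$

Set $s_t=0$ for $t\le0$, and define

$$\bar s_t=(1-\beta_1)\sum_{j\ge0}\beta_1^js_{t-j},\qquad S=\sum_{t\le T}\eta_t,\qquad P=\sum_{t\le T}\eta_ts_t .$$

Since $\bar s_t-s_t=-\frac{\beta_1}{1-\beta_1}(\bar s_t-\bar s_{t-1})$, Abel summation gives $\sum_{t\le T}\eta_t\bar s_t=P+O(\eta_1)$. Bias correction changes $u_t$ by $O(\beta^t)$, where $\beta=\max(\beta_1,\beta_2)$.

*First weight.* If $s_t=1$, then $\sqrt{v_{t,1}}\ge r$ and $\bar s_t\ge1-\beta_1$. At all times,

$$\sqrt{v_{t,1}}\le h+\sum_j\beta_2^{j/2}s_{t-j}.$$

Using $1/(1+x)\ge1-x$, we obtain

$$u_{t,1}\le\bar s_t-\chi s_t-h\Big(1-h-\sum_j\beta_2^{j/2}s_{t-j}\Big)+O(\beta^t).$$

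Because $\eta_t$ is nonincreasing,

$$\sum_{t\le T}\eta_tu_{t,1}\le\Big(1-\chi+\frac h{1-\sqrt{\beta_2}}\Big)P-h(1-h)S+O(\eta_1).$$

The updates are bounded, and $u_{t,1}>0$ after a fixed number of consecutive steps with $\theta_{t,1}\ge0$. Hence $\theta_{t,1}\le\theta_{1,1}+O(\eta_1)$, so the left side is at least $-O(\eta_1)$. For small $h$ this yields

$$P\ge(1+\chi/2)hS-O(\eta_1).$$

*Second weight.* Since $|g_{t,2}|\le h$, we have $\sqrt{v_{t,2}}\le h$. Therefore

$$u_{t,2}\le-\frac{h\bar s_t}{1+h}+(1+\chi/4)h^2+O(\beta^t).$$

Summing gives

$$\sum_{t\le T}\eta_tu_{t,2}\le h^2S\Big(1+\frac\chi4-\frac{1+\chi/2}{1+h}\Big)+O(\eta_1).$$

The bracket is negative for small $h$. Thus $\theta_{T+1,2}\ge\theta_{1,2}-C\eta_1>0$. ∎

## Appendix B. Proof of Theorem 2

Absorb $c$ into the schedule, so that $c=1$. If the bound in (i) holds, apply Theorem 4 with $a_t=\eta_t$, $b_t=\infty$ and arbitrarily small $\alpha$. This gives $R_T/T\to0$, which excludes (ii). It remains to derive (ii) when the bound fails.

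### B.1 A misjudged cycle

By (A1), the optimizer extends to bounded histories with an infinite past, and (A1) holds for the extension. A *cycle* is a finite sequence $\gamma=(\gamma_1,\dots,\gamma_p)$ in $\mathbb R^k$, repeated periodically. Let $S(\gamma)=\sum_r\gamma_r$, and let $B(\gamma)$ be the sum of the updates over one period of the infinite repetition.

Suppose a history bounded by $G$ follows $\gamma$ for $\ell$ consecutive steps. The $j$-th of these updates differs from the periodic one by at most $C\rho^j$. So over these steps

$$\sum u_t=\frac\ell pB(\gamma)+O(1),\tag{1}$$

uniformly in $\ell$. If $\ell=p$, the error depends only on $G$. By (A2), a one-term cycle $y$ has $B(y)=y+o(|y|)$, and $B(0)=0$.

The next lemma is an elementary form of Livšic's periodic-orbit argument [18].

**Lemma 1.** *If the bound in (i) fails, there are a cycle $\gamma$ and a coordinate $q$ such that $S_q(\gamma)=0$ and every coordinate of $B(\gamma)$ is nonzero.*

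*Proof.* Suppose that, for every $q$, $S_q(\gamma)=0$ implies $B_q(\gamma)=0$. Take cycles with $S_q(\gamma)>0>S_q(\gamma')$. Concatenate $n$ copies of $\gamma$, then $n'=\lfloor nS_q(\gamma)/|S_q(\gamma')|\rfloor$ copies of $\gamma'$, then one bounded term that makes the $q$-th sum zero. By (1),

$$nB_q(\gamma)+n'B_q(\gamma')=O(1).$$

Letting $n\to\infty$ shows that $B_q/S_q$ is the same for $\gamma$ and $\gamma'$. Hence $B_q$ is a constant multiple of $S_q$ on all cycles. Small one-term cycles show that the multiple is $1$. Every finite history is one period of a cycle, so (1) gives the bound in (i), a contradiction.

Thus some $\gamma$ has $S_q(\gamma)=0\ne B_q(\gamma)$. Let $y$ be zero in coordinate $q$ and equal to a small positive number elsewhere. Then $B_a(y)>0$ for $a\ne q$. The cycle made of $n$ copies of $\gamma$ and $n'$ copies of $y$ has $S_q=0$ and

$$B=nB(\gamma)+n'B(y)+O(1).$$

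Each coordinate of the main term is a nonzero linear form in $(n,n')$. Take $n,n'$ large, in a fixed ratio at which none of these forms vanishes. ∎

### B.2 A stable clock

Consider real variables $x^0,\dots,x^M$. Put $s^i_t=\mathbf 1[x^i_t\ge0]$ for $t\ge t_0$ and $s^i_t=0$ before $t_0$. Write $(\kappa*s)_t=\sum_j\kappa_js_{t-j}$. The dynamics are

$$\begin{aligned}
x^0_{t+1}&=x^0_t+\nu-(\kappa*s^0)_t+\xi^0_t,\\
x^i_{t+1}&=x^i_t+\nu-(\kappa*s^0)_t+\delta\big(\pi_i-(\kappa*s^i)_t\big)+\xi^i_t,\qquad 1\le i\le M.
\end{aligned}\tag{2}$$

The pacemaker $x^0$ is a filtered sigma-delta modulator [9]. Each follower $x^i$ copies it, with an offset that adjusts slowly.

**Lemma 2.** *For all $M\ge1$ and $L\ge100$ there are positive $n,\nu,\pi_i,\delta,\zeta,\bar x$, with $\zeta<\nu/4$, and a nonempty bounded open set $\mathcal O\subset(-\infty,0)^{M+1}$ such that the following holds. If $x_{t_0}\in\mathcal O$ and $|\xi_t|\le\zeta$ for all $t$, then:*

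1. *$|x_t|\le\bar x$ and $s^0_t\le s^1_t\le\dots\le s^M_t$ for all $t$.*
2. *From a time $t_1\le t_0+2n$ on, time splits into rounds $[t_l,t_{l+1})$ of length between $M+2$ and $2n$. All the $s^i$ coincide except in the last $M+1$ steps of a round.*
3. *Among any $L$ consecutive rounds, all but at most $12$ are good. A round is good if, for each $i\ge1$, the difference $s^i-s^{i-1}$ equals $1$ at time $t_{l+1}-i$ and $0$ in the rest of the round.*

*Proof.* **The reference burst.** Define

$$y_0=0,\qquad \hat s_j=\mathbf 1[y_j\ge0],\qquad y_{j+1}=y_j-\sum_{l\le j}\kappa_{j-l}\hat s_l .$$

The kernel has sum $1$ and decays exponentially, so $y_j=-\sum_{l<j}\hat s_l+O(1)$. Hence $\hat s$ contains a finite number $K\ge1$ of ones, and $y_j\to-K$ exponentially. There is therefore $h>0$ such that $y_j\le-2h$ whenever $\hat s_j=0$.

Set

$$\nu=\frac K{n+1/L},\qquad \pi_i=\frac{(K+i)\nu}K .$$

With $M$ and $L$ fixed, we take $n$ large, then $\delta$ small, then $\zeta$ small. We write $o(1)$ for quantities that this makes arbitrarily small, uniformly in time and in $\xi$.

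Write $x^i=x^0+(i+\omega^i)\nu$. Let $\mathcal O$ be given by $-1<x^0<-\frac12$ and $|\omega^i|<1/L$.

**The pacemaker.** Initially $x^0$ rises by $\nu(1+o(1))$ per step, until the first time $t_1$ at which it is nonnegative. Suppose inductively that $x^0_{t_l}=\phi_l\nu$ with $0\le\phi_l\le1+o(1)$, and that every earlier one of $s^0$ occurred at least $n/2$ steps before $t_l$. The total future effect of those ones is $o(\nu)$.

For $j\le2n$, provided $s^0$ has followed $\hat s$ during the first $j$ steps from $t_l$,

$$x^0_{t_l+j}=y_j+(\phi_l+j+o(1))\nu .\tag{3}$$

For $1\le j\le\sqrt n$, this is positive if $\hat s_j=1$ and below $-h$ if $\hat s_j=0$. So $s^0$ does follow $\hat s$ on this range.

For $j>\sqrt n$ we have $\hat s_j=0$, and (3) becomes

$$x^0_{t_l+j}/\nu=\phi_l+j-n-1/L+o(1).$$

Let $t_{l+1}$ be the first such time at which $x^0\ge0$. Call the steps strictly between $t_l+\sqrt n$ and $t_{l+1}$ the *ramp*. Then $t_{l+1}-t_l=n+O(1)$, the inductive hypothesis holds at $t_{l+1}$, and

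$$\phi_{l+1}=\phi_l+(t_{l+1}-t_l)-n-1/L+o(1).\tag{4}$$

On the ramp, $x^0_{t_{l+1}-j}/\nu=\phi_{l+1}-j+o(1)$. By (4), any $L$ consecutive phases lie within $o(1)$ of $L$ equally spaced points modulo $1$.

**The followers.** We claim that $|\omega^i|\le4/L$ at all times. Subtracting the equations in (2) gives

$$\nu(\omega^i_{t+1}-\omega^i_t)=\delta\big(\pi_i-(\kappa*s^i)_t\big)+\xi^i_t-\xi^0_t .\tag{5}$$

So $\omega^i$ changes by $o(1)$ in any $3Ln$ steps.

While the claim holds, the $x^i$ increase with $i$. Also $s^i=s^0$ during the first $\sqrt n$ steps of each round, because $(M+1)\nu<h$. On the ramp,

$$s^i_{t_{l+1}-j}=1\iff j\le i+\phi_{l+1}+\omega^i+o(1).\tag{6}$$

Consider an *epoch* running from $t_l+\lfloor n/2\rfloor$ to $t_{l+L}+\lfloor n/2\rfloor$. By (4) its length is $LK/\nu+O(1)$. Hence $\pi_i$ sums over the epoch to $L(K+i)+o(1)$.

The sequence $s^i$ vanishes for at least $n/4$ steps before each end of the epoch. So the sums of $\kappa*s^i$ and of $s^i$ over the epoch differ by $o(1)$. The epoch contains $L$ bursts and $L$ ramp ends. By (5) and (6), $\nu\omega^i$ therefore changes over the epoch by

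$$-\delta\Big(\sum_{l'=l+1}^{l+L}\big\lfloor\phi_{l'}+\omega^i+o(1)\big\rfloor+o(1)\Big),$$

where $\omega^i$ is its value at the start of the epoch.

If $\omega^i\ge3/L$, every floor is nonnegative. Some phase lies in $[1-\frac2L,\,1-\frac1{2L}]$, and its floor is $1$. So $\omega^i$ decreases over the epoch.

If $\omega^i\le-3/L$, every floor is nonpositive. Some phase lies in $[\frac1{2L},\frac2L]$, and its floor is $-1$. So $\omega^i$ increases over the epoch.

The first epoch starts within $3n$ steps of $t_0$. Induction over epochs gives $|\omega^i|\le3/L+o(1)$, which proves the claim.

Statements 1 and 2 now follow from (3) and (6). By (6), a round is good whenever $\phi_{l+1}\in[5/L,\,1-5/L]$. Equal spacing leaves at most $12$ exceptions among $L$ consecutive rounds. ∎

### B.3 The least-squares problem

Take $\gamma$ and $q$ from Lemma 1. Index $\gamma$ modulo its length $p$, and put $\sigma=-\operatorname{sign}B(\gamma)\in\{\pm1\}^k$.

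**Step 1: the clock holds a block in place.** The *gain* of a set of steps in coordinate $a$ is the sum of $-\sigma_au_{t,a}$ over those steps. For an integer $b$, consider the input

$$\hat g^b_t=\sum_{i=1}^M(s^i_t-s^{i-1}_t)\gamma_{b-i}.\tag{7}$$

By Lemma 2 it is always zero or a single term of $\gamma$. In a good round it is a run of zeros followed by $M$ consecutive terms of the cycle.

By (1), a good round has gain at least $M\min_a|B_a(\gamma)|/p-C$ in every coordinate. Any round has gain at least $-C(M+2)$. Here $C$ depends only on $U$ and $\gamma$.

Choose $M$ so that the first bound is at least $2$. Then choose $L\ge100$ so that

$$2(L-12)-12C(M+2)\ge L .$$

Fix the parameters of Lemma 2 for these $M$ and $L$.

By continuity and (A1), there is $\iota>0$ such that changing every input by at most $\iota$ changes every update by at most $1/(4n)$. For any input within $\iota$ of (7), every $L$ consecutive rounds therefore have positive gain. Updates are bounded, so every time interval has gain at least $-C'$, where $C'$ may depend on $t_0$. Abel summation gives

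$$-\sigma_a\sum_{t\in I}\eta_tu_{t,a}\ge-C'\eta_1\qquad\text{for every interval }I\text{ and every }a.\tag{8}$$

**Step 2: the loss.** Use $M+1$ clock blocks and $pN$ trapped blocks, with $N$ so large that the trapped blocks form a fraction at least $1-\alpha$ of all blocks. Let $e=(w-w^*)/2$.

Every clock weight has target $-1$. Write $s^i_a\in\{0,1\}$ for the entry of $e$ in coordinate $a$ of clock block $i$.

A trapped block has target $-\sigma_q$ in coordinate $q$ and $\sigma_a$ in every other coordinate $a$. Let $e^{\rm tr}$ be the trapped part of $e$, and let $\bar e$ be its value when every trapped block equals $\sigma$. In that state each trapped block is wrong in coordinate $q$. Define

$$z=\frac{\langle e^{\rm tr},\bar e\rangle}{\|\bar e\|^2},\qquad e^\perp=e^{\rm tr}-z\bar e,$$

and let $e^\perp_b$ be block $b$ of $e^\perp$. For positive $\mu,\lambda,\Lambda$, set

$$\begin{aligned}
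f={}&\lambda\sum_{a=1}^k\Big[\Big(s^0_a-\nu z+\mu\sum_{i=1}^Ms^i_a\Big)^2+\mu\delta\sum_{i=1}^M(s^i_a-\pi_iz)^2\Big]+\lambda z^2\\
&+2\sum_{i=1}^M(s^i_1-s^{i-1}_1)\sum_{b=1}^{pN}\langle\gamma_{b-i},e^\perp_b\rangle+\Lambda\|e^\perp\|^2 .
\end{aligned}$$

This is a quadratic form in $w-w^*$. Its first line is positive definite in $(s,z)$, and the next term is bilinear in $s$ and $e^\perp$. So $f$ is positive definite for large $\Lambda$.

When $e^{\rm tr}=\bar e$, we have $z=1$ and $e^\perp=0$. The gradients with respect to $w$ are then:

- $\lambda\big(s^0_a-\nu+\mu\sum_is^i_a\big)$ in clock block $0$;
- $\lambda\mu\big(s^0_a-\nu+\mu\sum_{i'}s^{i'}_a+\delta(s^i_a-\pi_i)\big)$ in clock block $i\ge1$;
- $\hat g^b+O(\lambda)$ in trapped block $b$, with $s^i=s^i_1$ in (7).

The last formula uses $S_q(\gamma)=0$. This makes $(\gamma_{b-i})_b$ orthogonal to $\bar e$, so the projection defining $e^\perp$ leaves it unchanged. The constant in $O(\lambda)$ does not depend on $N$ or $\Lambda$.

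**Step 3: the trajectory.** Freeze the trapped blocks at $\sigma$ in the forward pass. We show that their latent weights keep these signs, so that freezing changes nothing.

In each coordinate $a$, divide the latent weight of clock block $0$ by $\lambda\eta_t$, and those of the other clock blocks by $\lambda\mu\eta_t$. If no clock weight is $+1$ before $t_0$, the resulting variables satisfy (2). The perturbation $\xi$ consists of four parts:

- a term $O(\mu M)$;
- the linearization error in (A2);
- an exponentially small error from truncating the kernel at time $1$;
- the effect of the factor $\eta_t/\eta_{t+1}$.

Choose $\mu$ small, then $\lambda$ small, then $t_0$ large. This gives $|\xi_t|\le\zeta/2$ as long as $|x_t|\le\bar x$. It also makes the $O(\lambda)$ term smaller than $\iota/2$.

There are finitely many binary vectors. Hence, for every Hessian in a small enough neighborhood of that of $f$, the same estimates hold with $\zeta$ and $\iota$. The neighborhood does not depend on the schedule. Applying Lemma 2 up to the first time that $|x_t|>\bar x$ shows that no such time exists.

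It remains to reach $\mathcal O$ at time $t_0$. While all clock weights equal $-1$, their gradients are constant. By (A2), from some time $t_*$ independent of $t_0$, each clock latent weight rises by at least $\lambda\mu\nu\eta_t/2$ per step.

Start from any point of $\mathcal O$ at time $t_0$, in each of the $k$ coordinates, and run these updates backwards. The latent weights are negative on $[t_*,t_0]$. Since $\sum_t\eta_t=\infty$, their values at $t_*$ tend to $-\infty$ as $t_0\to\infty$. For large $t_0$ they are therefore also negative before $t_*$. This gives an open set of initial clock weights.

Finally, start every trapped weight with $\sigma_a\theta_{1,a}>C'\eta_1$. By (8) it never changes sign, which proves (ii).

For the clipped iteration, multiply the schedule and the initial point by a small constant. The clock weights then stay inside $(-1,1)$, and $C'\eta_1<1$. Applying (8) from the last time a trapped weight touched its outer wall shows that it keeps its sign. ∎

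## Appendix C. Proof of Theorem 3

By scaling $\theta$, take $\eta=1$. Put $\beta=\max(\beta_1,\beta_2)$.

**A balanced cycle.** Feed Adam the cycle $(b,-1,\dots,-1)$ of length $n\ge3$, with $b>1$. For $0\le l<n$, the periodic update $l$ steps after the pulse is $q_l=(A\beta_1^l-1)W_l$, where

$$A=\frac{(b+1)(1-\beta_1)}{1-\beta_1^n},\qquad W_l=\Big(1+\frac{(b^2-1)(1-\beta_2)\beta_2^l}{1-\beta_2^n}\Big)^{-1/2}.$$

The $W_l$ are strictly increasing, lie in $[1/b,1]$, and satisfy $W_{l+1}\le W_l/\sqrt{\beta_2}$.

At $b=n-1$, the factors $A\beta_1^l-1$ are nonincreasing, are not constant, and sum to zero. Chebyshev's sum inequality gives $\sum_lq_l<0$. Call this zero-sum cycle $\gamma$. Cycles of this shape go back to [22].

As $b\to\infty$, the sum $\sum_lq_l$ has a positive limit. Fix $b>n-1$ at which it vanishes, so that

$$A\sum_l\beta_1^lW_l=\sum_lW_l .$$

For large $n$ we have $A\ge2$, and thus $q_0\ge A/(2b)\ge(1-\beta_1)/2$. Moreover,

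$$1-A\beta_1^{n-1}=\frac{\sum_l(\beta_1^l-\beta_1^{n-1})W_l}{\sum_l\beta_1^lW_l}\ge c_0:=\frac{1-\beta_1}{1+\beta_2^{-1/2}} .$$

The $q_l$ change sign only once. Their partial sums with $1$ to $n-1$ terms are therefore at least

$$\min(q_0,-q_{n-1})\ge h:=c_0W_{n-1}.$$

**The clock.** Now feed $-1$ before time $\tau$, and the balanced cycle from $\tau$ on. In the $J$-th period, the terms $A\beta_1^lW_l$ and $W_l$ have relative error $O(\beta^{Jn})$, apart from the effects of the finite past and of bias correction.

These errors total $O(n\beta^nW_{n-1})$, which is below $h/8$ for large $n$. The remaining effects total less than $h/8$ for large $\tau$. Before $\tau$, the update is exactly $-1$.

Consequently, suppose a weight has gradient $(b+1)s-1$, where $s=\mathbf 1[\theta\ge0]$, and is initialized so that $\theta_\tau\in(h/3,2h/3)$. Then $s=1$ exactly at the times $\tau,\tau+n,\tau+2n,\dots$.

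**The loss.** Use $n$ such weights $s^r$ with consecutive starting times, indexed so that $s^r$ fires at times $t\equiv r\pmod n$. Add $nN$ trapped weights, and give every weight the target $-1$. Define $z$ and $e^\perp$ as in B.3, with $\bar e$ the all-ones vector. For large $\Lambda$, the form

$$f=(b+1)\sum_r\Big(s^r-\frac z{b+1}\Big)^2+z^2+2\sum_rs^r\sum_{j=1}^{nN}\gamma_{r+j}e^\perp_j+\Lambda\|e^\perp\|^2$$

is positive definite.

While the trapped weights equal $+1$, each clock weight has gradient $(b+1)s^r-1$. Before the first pulse, the trapped weights have a positive gradient, so Adam is well defined. Afterwards, trapped weight $j$ has gradient $\gamma_{t+j}$ plus a constant of order $1/N$.

For large $N$, the periodic updates of this perturbed cycle still have a negative sum. The actual updates approach them exponentially fast, so their partial sums are bounded above. Trapped weights that start high enough therefore stay wrong forever. They form a fraction $N/(N+1)$ of all weights. ∎

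## Appendix D. Proofs of Theorem 4 and Corollary 4

The idea is that local averages of $w_t$ approximate minimizers of $f$ on faces of the cube, and that these minimizers can only improve. This is a discrete analogue of the decreasing slope of a convex gradient flow [4]. The quadratic estimate below is of perceptron and herding type [24].

**Scales.** Put $z_t=\theta_t/a_t$. Then

$$z_{t+1}=\frac{a_t}{a_{t+1}}\operatorname{clip}_{b_t/a_t}(z_t-u_t).$$

By condition 1, $|u_t|\le\Gamma$ for an integer $\Gamma$ depending only on $f$ and $\Psi$. All constants $C$ below also depend only on $f$ and $\Psi$. For $r>0$, define the face

$$F_r(z)=\{x\in[-1,1]^d:\ x_i=\operatorname{sign}z_i\text{ whenever }|z_i|>r\}.$$

Each face has a unique minimizer of $f$. Let $\gamma_0>0$ be a lower bound on all nonzero values of $1\pm x_i$ and $|\nabla_if(x)|$ over these finitely many minimizers $x$.

Take a large integer $r_0$, to be specified below, and put

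$$r_{j+1}=r_j+(\Gamma+1)(2r_j^2+1),\qquad 0\le j\le d .$$

Finally, take $\delta$ sufficiently small in terms of $r_{d+1}$.

**One window.** Fix a time $\tau$ from which condition 3 holds. One of the $d+1$ intervals $(r_j,r_{j+1}]$ contains no $|z_{\tau,i}|$. Put $r=r_j$. Call coordinate $i$ *near* if $|z_{\tau,i}|\le r$, and *far* otherwise.

For small $\delta$, the following holds during the next $2r^2$ steps. A far coordinate keeps its sign and has magnitude above $r+\Gamma$, since $\min(|z_i|,r_{j+1})$ falls by at most $\Gamma+1$ per step. A near coordinate stays below $r_{j+1}$ in magnitude and is never clipped. Its accumulated rescaling error is at most $1$.

Let $x$ minimize $f$ on $F_r(z_\tau)$. Put

$$g=\nabla f(x),\qquad D_t=\sum_{s<t}(w_{\tau+s}-x).$$

Every $w$ in the window lies in this face. So $w-x$ is supported on the near coordinates, and $\langle w-x,g\rangle\ge0$. Since $f$ is quadratic, condition 1 gives, on the near coordinates,

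$$z_{\tau+t}=z_\tau-tg-HD_t+O(1),$$

with error at most $2\Psi+1$. Define

$$V_t=\langle w_{\tau+t}-x,\,z_{\tau+t}\rangle=\sum_{i\text{ near}}\big(|z_{\tau+t,i}|-x_iz_{\tau+t,i}\big)\ge0 .$$

Expanding the square gives

$$D_{t+1}^\top HD_{t+1}-D_t^\top HD_t\le2\langle w_{\tau+t}-x,\,z_\tau\rangle-2V_t+C .$$

Summing, for $t\le2r^2$,

$$D_t^\top HD_t+2\sum_{s<t}V_s\le Cr\|D_t\|+Ct .$$

Hence $\|D_t\|\le Cr$ and $\sum_{s<2r^2}V_s\le Cr^2$. In particular, some $t\in[r^2,2r^2)$ has $V_t\le C_1$, where $C_1$ does not depend on $r_0$. End the window at this time.

Require $r_0>C_1/\gamma_0$. A near coordinate with $|z_{\tau+t,i}|>r_0$ must then satisfy $x_i=\operatorname{sign}z_{\tau+t,i}$. The far coordinates satisfy this as well. We have shown that

$$x\in F_{r_0}(z_{\tau+t}),\qquad \Big|\frac1t\sum_{s<t}w_{\tau+s}-x\Big|\le\frac C{r_0}.\tag{9}$$

**Successive windows.** Start each window where the previous one ends, and let $x^{(l)}$ be the minimizer of window $l$. Since $F_{r_0}(z)\subset F_r(z)$ for $r\ge r_0$, (9) places $x^{(l)}$ in the face of window $l+1$. Thus

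$$f(x^{(l+1)})\le f(x^{(l)}),$$

with equality only if the two points coincide. There are finitely many faces, so $x^{(l)}$ is eventually a fixed point $x$.

Suppose $x\ne x^*$. Then some coordinate $i$ violates the optimality conditions on the cube. Because $x$ is optimal on the face of every late window, $i$ is far in all of them. Hence $x_i=\pm1$ and $x_ig_i\ge\gamma_0$. Assume $x_i=1$, as the other case is symmetric. Then $\theta_{t,i}>0$ for all large $t$.

For large $r_0$, (9) and condition 1 show that $u_{t,i}$ has average at least $\gamma_0/2$ over each late window. For small $\delta$, the step $a_{t,i}$ is nearly constant within a window. Therefore

$$\sum_{\text{window}}a_{t,i}u_{t,i}\ge\frac{\gamma_0}4\sum_{\text{window}}a_{t,i}.$$

Clipping can only lower this coordinate, because $z_{t,i}>\Gamma$. Condition 2 now forces $\theta_{t,i}\to-\infty$, a contradiction.

So $x=x^*$. Take $r_0$ large enough that $C/r_0\le\alpha$ in (9). The windows have bounded length, so the first conclusion follows.

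If $x^*$ is binary, the differences $w_{t,i}-x^*_i$ have one sign for each $i$, and the nonzero ones have size $2$. This gives the density bound. ∎

**Proof of Corollary 4.** Gradients at binary points are bounded by some $G$. The identity

$$\sum_{t\le T}(m_t-g_t)=-\frac{\beta_1}{1-\beta_1}m_T$$

gives condition 1 with $u_t=m_t$. We absorb the preconditioner and the bias corrections into $a_t$.

For AMSGrad, the running maximum of $v_t$ is monotone and bounded, so it converges. For AdaBound and BAMSProd, the preconditioner is squeezed to a positive limit. In all three cases $a_t/\eta_t$ has a positive limit, so conditions 2 and 3 hold for every $\delta$.

For Adam,

$$|\sqrt{v_t}-\sqrt{v_{t-1}}|\le G\sqrt{1-\beta_{2,t}} .$$

The relative change of $\sqrt{v_t}+\epsilon$ is thus at most $G\sqrt{1-\beta_{2,t}}/\epsilon$. Also $a_t/\eta_t$ is bounded above and away from zero. So conditions 2 and 3 hold for every $\delta$ when $\beta_{2,t}\to1$. They hold for any given $\delta$ when a constant $\beta_2$ is close enough to $1$.

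For Algorithm 1, take $a_t=1$ and use $b_t\ge\epsilon/\eta_t\to\infty$.

Finally, let $\beta_1=0$ on a planted problem, and take $\alpha<2/d$. Then $w_t=w^*$ at some time. The update vanishes there, so the binary weights never change again. ∎

## References

[1] M. Alizadeh, J. Fernández-Marqués, N. Lane, Y. Gal. An empirical study of binary neural networks' optimisation. ICLR, 2019.

[2] Y. Bai, Y.-X. Wang, E. Liberty. ProxQuant: Quantized neural networks via proximal operators. ICLR, 2019.

[3] Y. Bengio, N. Léonard, A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432.

[4] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[5] M. Cattaneo, B. Shigida. How memory in optimization algorithms implicitly modifies the loss. arXiv:2502.02132.

[6] M. Courbariaux, Y. Bengio, J.-P. David. BinaryConnect: Training deep neural networks with binary weights during propagations. NeurIPS, 2015.

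[7] T. Dockhorn, Y. Yu, E. Sari, M. Zolnouri, V. Partovi Nia. Demystifying and generalizing BinaryConnect. NeurIPS, 2021.

[8] A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.

[9] R. Gray. Oversampled sigma-delta modulation. IEEE Transactions on Communications, 1987.

[10] S. Heilman, S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519.

[11] K. Helwegen et al. Latent weights do not exist: Rethinking binarized neural network optimization. NeurIPS, 2019.

[12] L. Hou, R. Zhang, J. Kwok. Analysis of quantized models. ICLR, 2019.

[13] H. Jeong, J. Xin, P. Yin. Beyond discreteness: Sample complexity analysis of straight-through estimator for 1-bit quantization. arXiv:2505.18113.

[14] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.

[15] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

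[16] H. Li et al. Training quantized nets: A deeper understanding. NeurIPS, 2017.

[17] J. Liu, D. Wen, D. Wang, W. Tao, T.-W. Chen, K. Osa, M. Kato. BAMSProd: A step towards generalizing the adaptive optimization methods to deep binary model. arXiv:2009.13799.

[18] A. Livšic. Homology properties of Y-systems. Mathematical Notes, 1971.

[19] Z. Long, P. Yin, J. Xin. Recurrence of optimum for training weight and activation quantized networks. arXiv:2012.05529.

[20] L. Luo, Y. Xiong, Y. Liu, X. Sun. Adaptive gradient methods with dynamic bound of learning rate. ICLR, 2019.

[21] M. Nagel, M. Fournarakis, Y. Bondarenko, T. Blankevoort. Overcoming oscillations in quantization-aware training. ICML, 2022.

[22] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[23] S. Taniguchi et al. ADOPT: Modified Adam can converge with any $\beta_2$ with the optimal rate. NeurIPS, 2024.

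[24] M. Welling. Herding dynamical weights to learn. ICML, 2009.

[25] Y. Zhang, C. Chen, N. Shi, R. Sun, Z.-Q. Luo. Adam can converge without any modification on update rules. NeurIPS, 2022.
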